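\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title{Scaled-output DCT, DST, and MDCT algorithms\\
with the minimum amortized number of multiplications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the number of real multiplications per block needed for an
unnormalized discrete cosine or sine transform (DCT or DST) of any type
and size, when the outputs may be scaled and the number of blocks tends
to infinity. Algorithms are linear and exact, additions and rational
constants are free, and the scale factors may vary from block to block.
For the DCT-IV, the DST-IV, and the unwindowed modified DCT (MDCT) of
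power-of-two size $N\ge4$, the answer is exactly $N$, against a previous
best of $2N-\log_2N-2$ and an unscaled minimum of $2N-1$. One scale
factor per block suffices. For the DCT-IV of these sizes, scaling the
inputs too saves at most $3N^{2/3}$ more. Our lower bound holds for every
number of blocks, and shows that the 5 multiplications of Arai, Agui, and
Nakajima for the scaled 8-point DCT-II, and the 54 of Feig for the
$8\times8$ case, are optimal. The algorithm regards the blocks as values
of one polynomial and removes the transform by a rational change of
variables. It uses a number of blocks exponential in $N$, and we do not
claim that it lowers the total operation count.
\end{abstract}

\section{Introduction}

A transform coder can absorb a known factor on each transform output into
its quantizer. It therefore needs the transform only up to a diagonal
scaling. Shao and Johnson \cite{SJ} used this freedom to remove $N$
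multiplications from their DCT-IV algorithm, which was itself derived by
rescaling the subtransforms of an FFT \cite{JF}. They left open how much
more a general rescaling might achieve. In this paper we answer that
question for the number of multiplications per block, in the limit where
the transform is applied to many blocks.

The order of the \emph{total} operation count of the complex discrete
Fourier transform (DFT) is now known. After an improved constant by Alman
and Rao \cite{AR}, it was shown to be $N\sqrt{\log N}$ by OpenAI and by
Alman (see the account in \cite{Ye}). Exact minima have long been known
for \emph{multiplicative complexity}, in which additions and rational
constants are free \cite{W77,W80,AW,HB,FW}. Those results concern
unscaled transforms. For scaled transforms there are many algorithms
\cite{AAN,Feig,FW,FL,Reznik}, but at power-of-two sizes a factor of about
two has separated the best upper bound from the elementary lower bound.

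Let $\mu(M)$ be the multiplicative complexity of a real matrix $M$,
defined in Sec.~\ref{sec:review}. The cost of $K$ blocks with scaled
outputs is
\begin{equation}
S_K(M)=\min\,\mu(D_1M\oplus\cdots\oplus D_KM),
\end{equation}
where the $D_i$ range over all invertible real diagonal matrices. This is
subadditive in $K$, so the cost per block
$S_\infty(M)=\lim S_K(M)/K=\inf S_K(M)/K$ exists. We write $C$ for the
DCT-IV matrix,
\begin{equation}
C_{k,n}=\cos\frac{\pi(2k+1)(2n+1)}{4N},\qquad 0\le k,n<N.
\end{equation}

When $N$ is a power of two, $K$ unscaled blocks need $K(2N-1)$
multiplications, so batching alone gains nothing. The best scaled count
that we know of is $2N-\log_2N-2$ per block. It comes from reducing the
DCT-IV to a DCT-III \cite{CH,Reznik} and applying the result of Feig and
Winograd \cite{FW}. We show that batching and scaling together give
\begin{equation}
S_\infty(C)=N\qquad\text{for every $N$ divisible by 4}.\label{eq:main}
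\end{equation}
The same holds for the DST-IV and the unwindowed MDCT.
Table~\ref{tab:counts} compares the counts.

\begin{table}
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
 & \multicolumn{3}{c|}{DCT-IV} & \multicolumn{2}{c|}{DCT-II}\\
$N$ & unscaled & previous & $S_\infty$ & previous & $S_\infty$\\
\hline\hline
4 & 7 & 4 & 4 & 1 & 1\\
8 & 15 & 11 & 8 & 5 & 5\\
16 & 31 & 26 & 16 & 16 & 13\\
32 & 63 & 57 & 32 & 42 & 29\\
64 & 127 & 120 & 64 & 99 & 61\\
256 & 511 & 502 & 256 & 466 & 253\\
1024 & 2047 & 2036 & 1024 & 1981 & 1021\\
\hline
\end{tabular}
\caption{\label{tab:counts}Irrational multiplications per block:
previous scaled-output counts \cite{FW,Reznik}, and the exact limit for
many blocks.}
\end{table}

Equation~(\ref{eq:main}) is one case of a general formula. Take a real
matrix with linearly independent rows, and divide each row by its first
nonzero entry. We call the matrix \emph{abelian} if the resulting entries
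lie in a cyclotomic field whose automorphisms permute the resulting rows.
All sixteen unnormalized DCTs and DSTs are abelian, in every size and
dimension. The entries of one normalized row generate a real number
field, which is the same for all rows in its orbit. We call the orbit
\emph{multiquadratic} if every automorphism of this field has order at
most two.

\begin{theorem}\label{thm:exact}
Let $M$ be an abelian matrix with $m$ rows and $\tau$ multiquadratic
orbits. Then $S_K(M)\ge K(m-\tau)$ for every $K\ge1$, and
\[
S_\infty(M)=m-\tau .
\]
\end{theorem}

The case $K=1$ proves that the multiplication counts of two well-known
algorithms for the JPEG transform \cite{AAN,Feig} are optimal over all
real scale factors. We know of no earlier proof of this. The upper bound
in Theorem~\ref{thm:exact} rests on an explicit algorithm that uses only
one scale factor per block.

\begin{theorem}\label{thm:alg}
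Let $M$ have $m$ linearly independent rows, with entries in a real
abelian number field $F$ of degree $d$. Suppose that for every
automorphism $g$ of $F$ there is a rational matrix $P_g$ with
\begin{equation}
g(M)=P_gM.\label{eq:sym}
\end{equation}
Then for each integer $\delta\ge1$ and $K=\binom{\delta+d-1}{d-1}$ there
are nonzero $s_1,\ldots,s_K\in F$ such that
\begin{equation}
\mu(s_1M\oplus\cdots\oplus s_KM)\le
Km\left(1+\frac{d-1}{\delta+1}\right).\label{eq:count}
\end{equation}
\end{theorem}

It is natural to hope for a second large saving when the inputs may be
scaled as well. For the power-of-two DCT-IV there is none.

\begin{theorem}\label{thm:two}
Let $N$ be a power of two. For every $K\ge1$ and all invertible real
diagonal matrices $D_i,D_i'$,
\[
\mu(D_1CD_1'\oplus\cdots\oplus D_KCD_K')\ge K(N-3N^{2/3}).
\]
\end{theorem}

These are statements about multiplications in exact arithmetic. The
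algorithm is not meant for practical use. We also do not determine the
scaled count of a \emph{single} DCT-IV block of size $N=8,16,\ldots$

We begin by reviewing the model and two classical lower-bound arguments.
Next we express the transforms in terms of number fields, derive the new
algorithm, and prove that its limiting count is minimal. We then evaluate
the count for the DCT-IV, DST-IV, MDCT, and DCT-II, and finally consider
scaling on both sides.

\section{Review of multiplicative complexity}\label{sec:review}

\subsection{Linear algorithms}

An algorithm starts from the real inputs $x$. At each step it either
forms a rational linear combination of available values, which is free,
or multiplies an available value by an irrational real constant. Products
may be nested to any depth. The least number of products needed to
compute $Mx$ is $\mu(M)$.

If the products are $p=(p_1,\ldots,p_r)^T$, in order, then
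\begin{equation}
p=\Lambda(Bx+Lp),\qquad Mx=Ex+Ap.\label{eq:normal}
\end{equation}
Here $A,B,E,L$ are rational, $L$ is strictly lower triangular, and
$\Lambda=\operatorname{diag}(\lambda_i)$ has irrational diagonal entries.
Transposing $M=E+A(I-\Lambda L)^{-1}\Lambda B$ and reversing the order of
the products gives $\mu(M^T)=\mu(M)$. Multiplying $M$ on either side by a
rational matrix cannot increase $\mu$. In particular,
\begin{equation}
S_K(MR)=S_K(M)\label{eq:right}
\end{equation}
for rational $R$ of full row rank, because $R$ has a rational right
inverse.

For scaled outputs, it makes no difference whether rational constants are
free. Replace each intermediate value in turn by a suitable nonzero
integer multiple of itself. Every rational combination then becomes an
integer combination, which needs only additions and subtractions, and the
final multiples join the output scaling. Thus $S_K$ is also the minimum
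number of multiplications by constants of any kind.

\subsection{Two lower-bound arguments}

For an $m\times n$ matrix $M$, define
\[
\rho(M)=n-\dim_\Q\{x\in\Q^n:Mx\in\Q^m\}.
\]
This quantity is additive over direct sums. If $x$ is rational and
$Bx=0$, then $p=0$ and $Mx$ is rational. Hence
$r\ge\operatorname{rank}B\ge\rho(M)$, and so $\mu(M)\ge\rho(M)$. The next
two lemmas are forms of arguments of Winograd \cite{W77,W80}. We prove
the versions that we need.

\begin{lemma}\label{lem:sub}
$\mu(M_1\oplus M_2)\ge\rho(M_1)+\mu(M_2)$.
\end{lemma}

\begin{proof}
Let $x'$ and $x''$ be the two inputs, and let $B'$ consist of the columns
of $B$ that belong to $x'$. As above, its rank $k$ is at least
$\rho(M_1)$. Let $i_1<\cdots<i_k$ index the rows of $B'$ that are not in
the span of earlier rows. After a rational change of coordinates, row
$i_j$ reads the coordinate $x'_j$, and no earlier row involves $x'_j$.

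Set the other coordinates of $x'$ to zero. For $j=1,\ldots,k$, replace
$x'_j$ by the rational combination of $x''$ and $p_1,\ldots,p_{i_j-1}$
that makes $p_{i_j}$ vanish. This removes $k$ products. The output
$M_2x''$ was correct for every real $x'$, so it is still correct.
\end{proof}

A \emph{staircase} of length $\ell$ for $M$ is a list of rational vectors
$w_1,\ldots,w_\ell$ and $x_1,\ldots,x_\ell$ such that
\[
w_a^TMx_b\in\Q\quad(a<b),\qquad w_a^TMx_a\notin\Q .
\]

\begin{lemma}\label{lem:stair}
$M$ has a staircase of length at least $\rho(M)+\rho(M^T)-\mu(M)$.
\end{lemma}

\begin{proof}
Take (\ref{eq:normal}) with $r=\mu(M)$. For $0\le i\le r$, put
\begin{align*}
X_i&=\{x\in\Q^n:(Bx)_j=0\text{ for }j\le i\},\\
W_i&=\{w\in\Q^m:(w^TA)_j=0\text{ for }j>i\}.
\end{align*}
The spaces $X_0$ and $W_r$ have codimension zero. The codimensions of
$X_r$ and $W_0$ are at least $\rho(M)$ and $\rho(M^T)$, respectively.
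Each step in $i$ changes either dimension by at most one, so both change
at no fewer than $\rho(M)+\rho(M^T)-r$ steps.

At each such step choose $x\in X_{i-1}\setminus X_i$ and
$w\in W_i\setminus W_{i-1}$. On input $x$ the first $i-1$ products
vanish, and therefore
\[
w^TMx=w^TEx+(w^TA)_i\,\lambda_i\,(Bx)_i\notin\Q .
\]
A vector $x'$ chosen at a later step lies in $X_i$. On input $x'$ the
first $i$ products vanish, so $w^TMx'=w^TEx'\in\Q$.
\end{proof}

\section{DCT and DST in terms of number fields}

The reductions in this section are the classical ones that underlie the
unscaled counts \cite{Rader,AW,FW}.

\subsection{Orbits of rows}\label{sec:orbits}

The quotient $\cos((2n+1)\phi)/\cos\phi$ is a rational polynomial of
degree $n$ in $\xi=\cos2\phi$. The normalized rows of the DCT-IV consist
of the values of these polynomials at the nodes
$\xi=\cos(\pi(2k+1)/2N)$. Those of the DCT-II use the nodes
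$\xi=\cos(\pi k/N)$, with $0\le k<N$. In each case the nodes are distinct
and closed under conjugation. Both matrices are therefore abelian, and
the field of a row is $\Q(\xi)$.

The other unnormalized DCTs and DSTs have the same form, with other
Chebyshev polynomials and cosine nodes \cite{PM}. A Kronecker product of
abelian matrices is abelian, and the field of each of its rows is the
compositum of the fields of the factors.

For a real abelian field $F$ with Galois group $G$ and rational basis
$b_1,\ldots,b_d$, define the invertible matrix
\[
V_F=\bigl(\sigma(b_j)\bigr)_{\sigma\in G,\;1\le j\le d}.
\]
It sends the coordinates of $x\in F$ to the list of conjugates
$\sigma(x)$. It satisfies (\ref{eq:sym}), with the permutation matrices
of the regular representation of $G$.

Suppose that a normalized row of an abelian matrix $M$ has field $F$. We
can write it as $(b_1,\ldots,b_d)R_F$ with $R_F$ rational, and its orbit
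then consists of the $d$ rows of $V_FR_F$. Up to the order and scaling of
its rows, $M$ is thus $(\bigoplus_iV_{F_i})R$, with one summand for each
orbit. The rational matrix $R$ has full row rank because $M$ does. By
(\ref{eq:right}),
\begin{equation}
S_K(M)=S_K\Bigl(\bigoplus\nolimits_iV_{F_i}\Bigr).\label{eq:orbits}
\end{equation}

\subsection{The transform as a convolution}

Let $M$ satisfy the hypotheses of Theorem~\ref{thm:alg}. Its rows are
independent, so the $P_g$ are unique and form a representation of the
abelian group $G$. Their rational span $\A$ is a \emph{commutative}
algebra of matrices. Choose $\theta\in F$ whose conjugates form a basis
of $F$, and put
\[
H=\sum_{g\in G}g(\theta)P_g^{-1}.
\]
Each eigenvalue of $H$ equals $\sum_gg(\theta)\chi(g)^{-1}$ for a
character $\chi$ of $G$. These numbers are also the eigenvalues of
$(gh^{-1}(\theta))_{g,h}$, which is $V_F$ in the normal basis. Hence $H$
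is invertible. Since $g(H)=P_gH$, the matrix $R=H^{-1}M$ is fixed by $G$,
and so
\begin{equation}
M=HR,\qquad R\text{ rational}.\label{eq:HR}
\end{equation}

The classical algorithm applies this to $M=V_F$, for which $H$ is a
convolution on $G$. The group algebra $\Q[G]$ is a product of fields,
whose number we denote by $c(F)$. On the trivial factor, $H$ multiplies
by the trace of $\theta$, which is rational. On any other factor, of
degree $f$, it multiplies by a fixed polynomial modulo a rational
polynomial of degree $f$. Evaluation and interpolation at rational points
\cite{Toom} do this with $2f-1$ products. Summing over the factors gives
\begin{equation}
\mu(V_F)\le 2d-1-c(F).\label{eq:classical}
\end{equation}
We have $c(F)=d$ exactly when all characters of $G$ are rational, that
is, in the multiquadratic case. The right side of (\ref{eq:classical}) is
then $d-1$. In every other case it is at least $d$.

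\section{New scaled algorithm}

The factor of two in (\ref{eq:classical}) arises because the degree of a
polynomial doubles in each product. We will replace those products by the
product of a \emph{linear} form with a polynomial of high degree, which
hardly increases the number of coefficients.

\subsection{Transform from a change of variables}

Expand the products $b_jH$ and $b_jH^{-1}$ in the basis of $F$:
\begin{equation}
b_jH=\sum_kb_kH_{kj},\qquad b_jH^{-1}=\sum_kb_kH'_{kj}.\label{eq:expand}
\end{equation}
The matrices $H_{kj}$ lie in $\A$. So do the $H'_{kj}$, since $H^{-1}$ is
a polynomial in $H$ over $F$. Comparing coefficients in
$b_iHH^{-1}=b_iI$ shows that
\begin{equation}
\sum_jH'_{kj}H_{ji}=\begin{cases}I,&k=i,\\0,&k\ne i.\end{cases}
\label{eq:inv}
\end{equation}

Introduce variables $t=(t_1,\ldots,t_d)$ and the linear forms
\[
s(t)=\sum_jb_jt_j,\qquad Q_k(t)=\sum_jH_{kj}t_j.
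\]
The form $s$ is a scalar with coefficients in $F$. The forms $Q_k$ are
commuting matrices with rational coefficients. By (\ref{eq:expand}),
\begin{equation}
\sum_kb_kQ_k(t)=s(t)H.\label{eq:sQ}
\end{equation}

For a polynomial $z(t)=\sum_\nu t_1^{\nu_1}\cdots t_d^{\nu_d}z_\nu$ with
coefficients $z_\nu\in\R^m$, let $\Phi$ substitute $Q_k$ for $t_k$:
\[
(\Phi z)(t)=\sum_\nu Q_1(t)^{\nu_1}\cdots Q_d(t)^{\nu_d}z_\nu .
\]
This linear map preserves the homogeneous polynomials of each degree, and
its matrix is \emph{rational}. Because $\A$ is commutative, $\Phi$
commutes with the action of $\A$ and satisfies
$\Phi(t_kz)=Q_k\,\Phi z$.

Let $\Phi'$ be the corresponding substitution of
$Q'_k=\sum_jH'_{kj}t_j$. By (\ref{eq:inv}), $\Phi(Q'_kz)=t_k\,\Phi z$.
Hence $\Phi\Phi'$ is the identity, and $\Phi$ has a rational inverse in
each degree.

Equation~(\ref{eq:sQ}) gives $\Phi(sz)=sH\,\Phi z$. Setting $y=\Phi z$,
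we arrive at the identity behind the algorithm:
\begin{equation}
s\,Hy=\Phi\bigl(s\cdot\Phi^{-1}y\bigr).\label{eq:key}
\end{equation}
The left side applies the whole transform, with a scale factor, to every
value of $y$. On the right, the only irrational operation is a product
with the scalar $s$.

The principle is familiar in representation theory as the tensor
identity: a representation tensored with the regular representation is a
sum of copies of the regular representation \cite{Jantzen}. Here the
group is the multiplicative group of $F$, viewed as an algebraic group
over $\Q$, and its rational points supply the scale factors.

\subsection{Blocks as values of a polynomial}

For $\delta\ge1$, let $T_\delta$ be the set of nonnegative integer
vectors $t$ with $t_1+\cdots+t_d=\delta$. Its size,
$\binom{\delta+d-1}{d-1}$, is the dimension of the space of scalar forms
of degree $\delta$. For $\nu\in T_\delta$, the form
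\[
\prod_{j=1}^d\;\prod_{i=0}^{\nu_j-1}
\bigl(\delta t_j-i(t_1+\cdots+t_d)\bigr)
\]
has degree $\delta$ and is nonzero at $\nu$. It vanishes at every other
point of $T_\delta$, since such a point has $t_j<\nu_j$ for some $j$.
Arbitrary values on $T_\delta$ are therefore interpolated by a unique
form of degree $\delta$, and interpolation is a rational linear map.

We index $K=|T_\delta|$ input blocks by the points of $T_\delta$, and
evaluate (\ref{eq:key}) as in Algorithm~\ref{alg:new}.

\begin{algorithm}
\caption{\label{alg:new}Scaled transform of $|T_\delta|$ blocks. Every
step outside the loop is rational.}
\begin{algorithmic}
\REQUIRE blocks $x_t$ for $t\in T_\delta$
\ENSURE $s(t)Mx_t$ for $t\in T_\delta$
\STATE $y\leftarrow$ the form of degree $\delta$ with $y(t)=Rx_t$ on
$T_\delta$
\STATE $z\leftarrow\Phi^{-1}y$
\FOR{$t\in T_{\delta+1}$}
\STATE $v_t\leftarrow s(t)\,z(t)$
\ENDFOR
\STATE $v\leftarrow$ the form of degree $\delta+1$ with $v(t)=v_t$ on
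$T_{\delta+1}$
\STATE output $(\Phi v)(t)$ for $t\in T_\delta$
\end{algorithmic}
\end{algorithm}

Uniqueness of interpolation gives $v=sz$. By (\ref{eq:key}) and
(\ref{eq:HR}), the output at $t$ is $s(t)HRx_t=s(t)Mx_t$. The factor
$s(t)$ is nonzero because the $b_j$ are independent over $\Q$. The number
of products is at most
\[
m\,|T_{\delta+1}|=mK\,\frac{\delta+d}{\delta+1},
\]
which is (\ref{eq:count}). This proves Theorem~\ref{thm:alg}.

\section{Minimum multiplication counts}

We first recover the unscaled lower bound, which goes back to Auslander
and Winograd \cite{AW}, and then allow arbitrary scale factors.

\subsection{Unscaled outputs}

Suppose that $M$ satisfies the hypotheses of Theorem~\ref{thm:alg}, and
let $G$ act on $\Q^m$ by the matrices $P_g^T$. For rational $w$ and $x$,
\begin{equation}
g(w^TMx)=(P_g^Tw)^TMx.\label{eq:equiv}
\end{equation}
Given a staircase of length $\ell$, define for $0\le a\le\ell$
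\[
U_a=\{w\in\Q^m:w^TMx_b\in\Q\text{ for all }b>a\}.
\]
By (\ref{eq:equiv}), these are $G$-submodules. They increase strictly,
because $w_a\in U_a\setminus U_{a-1}$. They all contain the submodule $U$
of vectors $w$ for which $w^TM$ is rational. Thus $\ell$ is at most the
composition length of $\Q^m/U$, and Lemma~\ref{lem:stair} gives
\begin{equation}
\mu(M)\ge\rho(M)+\rho(M^T)-\operatorname{length}(\Q^m/U).\label{eq:length}
\end{equation}

Now let $M=\bigoplus_iV_{F_i}$, where $F_i$ has degree $d_i$ and
repetitions are allowed. Take $G$ to be the Galois group of the
compositum. The vector $V_{F_i}x$ is rational exactly when the field
element $x$ is in $\Q$. The vector $w^TV_{F_i}$ is rational exactly when
$w$ is constant. Each summand therefore contributes $d_i-1$ to both ranks
in (\ref{eq:length}), and $c(F_i)-1$ to the length. Together with
(\ref{eq:classical}), this gives
\begin{equation}
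\mu\Bigl(\bigoplus\nolimits_iV_{F_i}\Bigr)
=\sum_i\bigl(2d_i-1-c(F_i)\bigr).\label{eq:AW}
\end{equation}

\subsection{Scaled outputs}

Consider one scaled orbit $DV_F$, where
$D=\operatorname{diag}(s_\sigma)$ has arbitrary nonzero real diagonal
entries. If $\rho(DV_F)=d$, we say that it is of the \emph{first kind}.

Otherwise, there is a nonzero $x\in F$ for which all the numbers
$q_\sigma=s_\sigma\sigma(x)$ are rational. None of them is zero, and
\[
s_\sigma\sigma(y)=q_\sigma\,\sigma(y/x)\qquad(y\in F).
\]
Hence $DV_F=\operatorname{diag}(q_\sigma)V_FR_x$, where $R_x$ is the
invertible rational matrix of division by $x$. We say that such an orbit
is of the \emph{second kind}. In other words, a scaling that lowers the
rank $\rho$ below $d$ leaves a problem rationally equivalent to $V_F$
itself.

By (\ref{eq:orbits}), $K$ scaled copies of an abelian matrix amount to a
direct sum of scaled orbits. We remove those of the first kind by
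Lemma~\ref{lem:sub} and apply (\ref{eq:AW}) to the rest. The cost is at
least
\[
\sum_{\text{first kind}}d_i+
\sum_{\text{second kind}}\bigl(2d_i-1-c(F_i)\bigr).
\]
A multiquadratic orbit contributes at least $d_i-1$, and any other orbit
contributes at least $d_i$. It follows that $S_K(M)\ge K(m-\tau)$.

Conversely, Theorem~\ref{thm:alg} with $\delta\to\infty$ gives
$S_\infty(V_F)\le d$ for every orbit. For a multiquadratic orbit,
(\ref{eq:classical}) gives $S_\infty(V_F)\le d-1$. Treating the orbits
separately yields $S_\infty(M)\le m-\tau$. This completes the proof of
Theorem~\ref{thm:exact}.

For the cyclic groups of orders 3 and 4, the right side of
(\ref{eq:classical}) equals $d$. All other groups of order at most four
give multiquadratic orbits. Thus no batching is needed when every orbit
has at most four rows:
\begin{equation}
S_K(M)=K(m-\tau)\qquad\text{for all }K\ge1.\label{eq:small}
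\end{equation}

\section{Counts for DCT-IV and DCT-II}

The fields that occur are $\Q(\cos(2\pi/q))$, with Galois groups
$(\Z/q\Z)^\times/\{\pm1\}$. Such a field is multiquadratic exactly when
$g^2\equiv\pm1\pmod q$ for every unit $g$. This property passes to
divisors of $q$. Taking $g=2$ or $3$ shows that it fails for
$9,15,16,20,25$ and for all primes $p\ge7$. It holds for the remaining
values, which are
\begin{equation}
q\in\{1,2,3,4,5,6,8,10,12,24\}.\label{eq:list}
\end{equation}

\subsection{DCT-IV}

Row $k$ has $q=4N/\gcd(2k+1,N)$. If $4\mid N$, then $16\mid q$ and
$\tau=0$, which proves (\ref{eq:main}). The matrix $C$ itself satisfies
(\ref{eq:sym}) over $\Q(\cos(\pi/4N))$, with signed permutation matrices
$P_g$. Theorem~\ref{thm:alg} therefore attains the same limit with one
scale factor per block.

For the rest of this subsection, let $N\ge4$ be a power of two. There is
one orbit, with a cyclic group of order $N$ and $c(F)=\log_2N+1$. Thus
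(\ref{eq:classical}) is the previous count $2N-\log_2N-2$. Applying
Theorem~\ref{thm:alg} to $V_F$ with $\delta=\lceil N/\varepsilon\rceil$
and $0<\varepsilon\le1$, we obtain at most $(1+\varepsilon)N$ products
per block on a batch of
\[
K=\binom{\delta+N-1}{N-1}\le(6/\varepsilon)^N
\]
blocks.

Neither batching nor a single scale factor gives this saving alone. Let
$g$ be the automorphism that raises $e^{2\pi i/8N}$ to the fifth power.
Since $5^N\equiv1+4N\pmod{8N}$, we have $P_g^N=-I$. The polynomial
$u^N+1$ is irreducible over $\Q$, so $\Q^N$ is an irreducible module. It
follows from (\ref{eq:equiv}) that
\begin{equation}
w^TCx\ne0\quad\text{for all nonzero rational }w,x.\label{eq:nonzero}
\end{equation}
These numbers are irrational, because $g^N$ negates them. Hence
(\ref{eq:length}) gives the bound $K(2N-1)$ for $K$ unscaled blocks. By
(\ref{eq:HR}), multiplication modulo $u^N+1$ attains it.

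For one block $sC$ with $s\ne0$, (\ref{eq:nonzero}) shows that a nonzero
rational $w$ makes $s\,w^TCx$ rational on at most one line of rational
vectors $x$. The same holds with $w$ and $x$ exchanged. Both ranks in
Lemma~\ref{lem:stair} are therefore $N$. Moreover, no staircase has
length three, since its vectors $x_2$ and $x_3$ would be independent.
Thus $\mu(sC)\ge2N-2$.

The batch can also come from extra dimensions. The $p$-dimensional DCT-IV
of side $N$ has $N^{p-1}$ orbits, all with the same field. By
(\ref{eq:orbits}), $S_1(C^{\otimes p})=S_{N^{p-1}}(C)$. For fixed $N$ and
$p\to\infty$, a single scaled transform of this kind therefore has
complexity $(1+o(1))N^p$.

\subsection{DCT-II}

The DCT-II of size $N$ has one orbit for each divisor $q\ne2$ of $2N$. By
(\ref{eq:list}), its limiting count is
\begin{equation}
N-\#\bigl\{q\in\{1,3,4,5,6,8,10,12,24\}:q\mid2N\bigr\}.\label{eq:dctII}
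\end{equation}
For $N=2^k\ge4$ this is $N-3$, compared with the scaled count
$2N-k(k+3)/2-2$ of Feig and Winograd \cite{FW,Reznik}.

For $N\le10$, $N=12$, and $N=15$, every orbit has at most four rows, so
(\ref{eq:dctII}) is also the exact count for one block. At
$N=3,4,5,6,8,10,15$ it equals $0,1,2,1,5,6,10$. These agree with the
counts of the scaled algorithms tabulated in \cite{Reznik}, which are
therefore minimal. The case $N=8$ is the count of Arai, Agui, and
Nakajima \cite{AAN}.

The 8-point transform has two rows with field $\Q$, two with field
$\Q(\sqrt2)$, and four with the cyclic quartic field $\Q(\cos(\pi/8))$.
These fields are nested. The $8\times8$ transform thus has four rational
rows, twelve quadratic rows in six orbits, and 48 quartic rows in twelve
orbits. Hence $\tau=10$, and by (\ref{eq:small}) the minimum for $K$
blocks is exactly $54K$. This is the count of Feig's algorithm
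\cite{Feig}.

\section{DST-IV and MDCT from DCT-IV}

The DST-IV differs from the DCT-IV only by signs on the inputs and the
order of the outputs \cite{CH}. It therefore has the same counts $S_K$.

For even $N$, the unwindowed MDCT of $2N$ inputs is a DCT-IV of $N$
folded inputs \cite{SJ}. Up to sign and order, these are
\[
x_n-x_{N-1-n},\qquad x_{N+n}+x_{2N-1-n}\qquad(0\le n<N/2).
\]
Consider $K$ consecutive frames that overlap by half. A mirrored pair of
samples contributes its sum to one frame and its difference to the next.
The $KN$ folded inputs are thus linearly independent, and the folding
matrix has a rational right inverse. The scaled-output cost of the $K$
overlapping frames is therefore exactly $S_K(C)$. When $4\mid N$, this
tends to one multiplication per output. By transposition, the inverse
MDCT with scaled inputs has the same count.

The scale factors of the forward and inverse transforms can even be made
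to cancel. In Algorithm~\ref{alg:new}, we may replace $T_\delta$ by any
$K$ rational points at which a certain nonzero polynomial, the
interpolation determinant, does not vanish. The map that sends $t$ to the
coordinates of $1/s(t)$ is birational. We can therefore choose the points
so that both they and their images satisfy this condition. Then
(\ref{eq:count}) holds for both $\bigoplus s_iC$ and
$\bigoplus s_i^{-1}C$. Since $C^2=(N/2)I$, the second batch inverts the
first up to a rational constant.

\section{Scaled inputs and outputs}

We now prove Theorem~\ref{thm:two}. Since $\mu\ge\rho$ and $\rho$ is
additive, it suffices to show that
\[
X=\{x\in\Q^N:DCD'x\in\Q^N\}
\]
has dimension at most $3N^{2/3}$. The idea is that on the transformed
vectors from $X$, every odd dilation agrees, up to weights, with a
shift-invariant filter. This can happen only on a small subspace.

\subsection{Filters from automorphisms}

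Index the rows and columns by the odd integers $1,3,\ldots,2N-1$, and
denote the diagonal entries of $D$ and $D'$ by $s_a$ and $s'_b$. For
$x\in X$ and \emph{any} odd integer $a$, put
\[
y(a)=\sum_bs'_bx_b\cos\frac{2\pi ab}{8N}.
\]
Then $y(-a)=y(a)$ and $y(a+4N)=-y(a)$. Extend $s_a$ to be even and
$4N$-periodic. Then $s_ay(a)\in\Q$ for every odd $a$.

Let $\mathcal F$ be the $2N$-dimensional space of complex functions on
the odd integers that satisfy $f(a+4N)=-f(a)$. With
$\zeta=e^{2\pi i/8N}$, the functions $a\mapsto\zeta^{\pm ab}$ form a
basis of eigenvectors for the shift $a\mapsto a+2$. Let
$Y\subseteq\mathcal F$ be the complex span of the functions $y$ above.
Its dimension is $\dim_\Q X$, because $CD'$ is invertible.

Every odd $h$ has an inverse $g$ modulo $8N$. Extend the automorphism
$\zeta\mapsto\zeta^g$ to an automorphism $\gamma$ of $\mathbb C$. Let
$\Psi_h$ be the linear operator on $\mathcal F$ that multiplies
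$\zeta^{\pm ab}$ by $\gamma(s'_b)/s'_b$. It commutes with the shift. For
$y$ arising from $x\in X$, we have $(\Psi_hy)(a)=\gamma(y(ha))$. Since
$\gamma$ fixes the rational number $s_{ha}y(ha)$,
\begin{equation}
(\Psi_hy)(a)=u_h(ha)\,y(ha),\label{eq:dilate}
\end{equation}
where $u_h(a)=s_a/\gamma(s_a)$ is never zero. Both sides are linear in
$y$, so (\ref{eq:dilate}) holds on all of $Y$.

\subsection{Dimension count}

Fix $k\ge1$, and let $Z$ be the space of tuples
$(y_0,\ldots,y_{k-1})\in Y^k$ such that
\[
\sum_{j=0}^{k-1}y_j(a+2j)=0\qquad\text{for all odd }a.
\]
These are at most $2N$ independent conditions, so
$\dim Z\ge k\dim Y-2N$.

Apply $\Psi_h$ to this relation and use (\ref{eq:dilate}). All the
functions have period $8N$, and $ha$ runs through all odd residues.
Hence, for all odd $h$ and $a$,
\begin{equation}
\sum_{j=0}^{k-1}u_h(a+2hj)\,y_j(a+2hj)=0.\label{eq:lines}
\end{equation}
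These are weighted sums along lines in an array with $k$ rows. We solve
them one entry at a time, as in the inversion of the Mojette transform
\cite{NKE}.

Assign to the entry $y_j(a)$ the \emph{level} $(a-1)/2-j(j+1)$. There are
$k$ entries at each integer level. Take $h=2i+1$ with $0\le i<k$. The
$j$th entry in (\ref{eq:lines}) then has level
\[
(a-1)/2+i^2-(j-i)^2 .
\]
This is largest at $j=i$ alone, and that entry has a nonzero coefficient.
Every entry is thus a linear combination of entries whose levels are
lower by between 1 and $(k-1)^2$.

If the entries in $(k-1)^2$ consecutive levels vanish, then so do all
entries at higher levels, and by periodicity the whole tuple vanishes.
Therefore $\dim Z\le k(k-1)^2$, and
\[
\dim_\Q X=\dim Y\le\frac{2N}{k}+(k-1)^2 .
\]
Choosing $k=\lceil N^{1/3}\rceil$ gives $\dim_\Q X\le3N^{2/3}$, which
proves Theorem~\ref{thm:two}.

\section{Concluding remarks}

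Freely scaling $N$ outputs can save at most $N$ multiplications. Shao and
Johnson obtained that saving within one particular DCT-IV algorithm. We
have shown that, in the limit of many blocks of power-of-two size
$N\ge4$, all but one of those multiplications can be saved even from the
unscaled \emph{minimum} of $2N-1$, and that the last cannot.
Theorem~\ref{thm:exact} gives the corresponding exact limit for every
unnormalized DCT and DST.

Several questions remain. For one DCT-IV block of power-of-two size
$N\ge8$, we know only that $N\le S_1(C)\le2N-\log_2N-2$. We do not know
whether a number of blocks polynomial in $N$ can approach one
multiplication per output, or whether this can be combined with few
additions and good floating-point accuracy. Our MDCT count also excludes
the cost of an irrational window, which couples neighboring frames.

\begin{thebibliography}{99}

\bibitem{SJ} X.~Shao and S.~G. Johnson, ``Type-IV DCT, DST, and MDCT
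algorithms with reduced numbers of arithmetic operations,''
arXiv:0708.4399, 2007.

\bibitem{JF} S.~G. Johnson and M.~Frigo, ``A modified split-radix FFT
with fewer arithmetic operations,'' \emph{IEEE Trans. Signal Processing},
vol.~55, pp.~111--119, 2007.

\bibitem{AR} J.~Alman and K.~Rao, ``Faster Walsh-Hadamard and discrete
Fourier transforms from matrix non-rigidity,'' arXiv:2211.06459, 2022.

\bibitem{Ye} L.~Ye, ``Depth--size tradeoffs for the Walsh--Hadamard
transform,'' arXiv:2612.27217, 2026.

\bibitem{W77} S.~Winograd, ``Some bilinear forms whose multiplicative
complexity depends on the field of constants,'' \emph{Math. Systems
Theory}, vol.~10, pp.~169--180, 1977.

\bibitem{W80} S.~Winograd, \emph{Arithmetic Complexity of Computations}.
SIAM, 1980.

\bibitem{AW} L.~Auslander and S.~Winograd, ``The multiplicative
complexity of certain semilinear systems defined by polynomials,''
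\emph{Adv. Appl. Math.}, vol.~1, pp.~257--299, 1980.

\bibitem{HB} M.~T. Heideman and C.~S. Burrus, ``On the number of
multiplications necessary to compute a length-$2^n$ DFT,'' \emph{IEEE
Trans. Acoust., Speech, Signal Processing}, vol.~34, pp.~91--95, 1986.

\bibitem{FW} E.~Feig and S.~Winograd, ``On the multiplicative complexity
of discrete cosine transforms,'' \emph{IEEE Trans. Inform. Theory},
vol.~38, pp.~1387--1391, 1992.

\bibitem{AAN} Y.~Arai, T.~Agui, and M.~Nakajima, ``A fast DCT-SQ scheme
for images,'' \emph{Trans. IEICE}, vol.~E71, no.~11, p.~1095, 1988.

\bibitem{Feig} E.~Feig, ``A fast scaled DCT algorithm,'' \emph{Proc.
SPIE}, vol.~1244, pp.~2--12, 1990.

\bibitem{FL} E.~Feig and E.~Linzer, ``Scaled DCT's on input sizes that
are composite,'' \emph{IEEE Trans. Signal Processing}, vol.~43,
pp.~43--50, 1995.

\bibitem{Reznik} Y.~A. Reznik, ``On fast algorithm for computing
even-length DCT,'' arXiv:1001.3713, 2010.

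\bibitem{CH} S.~C. Chan and K.~L. Ho, ``Direct methods for computing
discrete sinusoidal transforms,'' \emph{IEE Proc. F}, vol.~137,
pp.~433--442, 1990.

\bibitem{Rader} C.~M. Rader, ``Discrete Fourier transforms when the
number of data samples is prime,'' \emph{Proc. IEEE}, vol.~56,
pp.~1107--1108, 1968.

\bibitem{PM} M.~P\"uschel and J.~M.~F. Moura, ``Algebraic signal
processing theory: Cooley-Tukey type algorithms for DCTs and DSTs,''
arXiv:cs/0702025, 2007.

\bibitem{Toom} A.~L. Toom, ``The complexity of a scheme of functional
elements simulating the multiplication of integers,'' \emph{Dokl. Akad.
Nauk SSSR}, vol.~150, pp.~496--498, 1963.

\bibitem{Jantzen} J.~C. Jantzen, \emph{Representations of Algebraic
Groups}, 2nd~ed. American Mathematical Society, 2003.

\bibitem{NKE} N.~Normand, A.~Kingston, and P.~\'Evenou, ``A geometry
driven reconstruction algorithm for the Mojette transform,'' in
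\emph{Discrete Geometry for Computer Imagery}, 2006, pp.~122--133.

\end{thebibliography}
\end{document}
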